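# RANK-TWO WEAK CONVEXITY AND APPROXIMATE CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate subdifferential of a $\rho$-weakly convex function provides a test for $\varepsilon$-criticality. We ask how large the set of function values at the $\varepsilon$-critical points of a ball can be. We consider functions of two variables and, in any dimension, functions made convex by adding a quadratic of rank two. For these, the measure of the set is integrable near zero against $\log(1/\varepsilon)\,d\varepsilon/\varepsilon$, and is therefore $O(1/\log^2(1/\varepsilon))$, uniformly in the function. Both statements are optimal in the plane. For the same class and bounded iterates, we derive two algorithmic consequences. The $\varepsilon$-descent pattern meets a tolerance $\tau$ within $O(\tau^{-1}/\log^2(1/\tau))$ iterations. The difference-of-convex scheme with subproblem errors at most $\varepsilon$ has only $O(1/\log^2(1/\varepsilon))$-critical cluster points. Both orders are attained in the worst case. No error bound or Kurdyka–Łojasiewicz inequality is assumed.

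AMS subject classification: 49J52, 58K05, 65K10, 90C26

## 1. Motivation

A numerical method stops when its iterate passes a criticality test up to some tolerance. For sufficiently smooth functions and zero tolerance, Sard's theorem says that almost no objective value is compatible with passing the test. To draw quantitative conclusions about algorithms, one needs to know how fast the set of compatible values shrinks with the tolerance.

Throughout, $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and $\rho$-weakly convex ($\rho$-w.c.) for some $\rho>0$. The last property means that $h+\frac\rho2\|\cdot\|^2$ is convex. Van Ackooij, Atenas and Sagastizábal [AAS24] study the enlargement
$$
\partial^\rho_\varepsilon h(x)=\Big\{g:\ h(y)\ge h(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2-\varepsilon\ \text{ for all }y\Big\},\tag{1}
$$
which is empty outside $\operatorname{dom}h$; see also [Bed+22]. They examine its continuity and use it to build criticality certificates. We call $x$ *$\varepsilon$-critical* when $0\in\partial^\rho_\varepsilon h(x)$. For $\varepsilon=0$ this is the usual notion of criticality.

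Let $B_R$ be the closed ball of radius $R$ centered at the origin, and let $|E|$ denote the outer Lebesgue measure of a set $E$. Our subject is the size of the set of approximate critical values:
$$
V_\varepsilon=\{h(x):\ x\in B_R,\ 0\in\partial^\rho_\varepsilon h(x)\},\qquad M(\varepsilon)=\big|V_\varepsilon+[-\varepsilon,\varepsilon]\big|.\tag{2}
$$
On the line, an elementary count gives $M(\varepsilon)=O(\sqrt\varepsilon)$. In dimension three, $M(\varepsilon)$ need not tend to zero. In the plane it is known that $|V_0|=0$, but we know of no earlier decay rate, even for functions with Lipschitz gradient.

We settle this borderline case. The analysis applies in any dimension, provided that
$$
h+\tfrac\rho2\|P\cdot\|^2\ \text{ is convex, for an orthogonal projection }P\text{ of rank at most two.}\tag{3}
$$
Under (3) we prove that, for an absolute constant $C$,
$$
\int_0^{\rho R^2}M(\varepsilon)\,\log\frac{\rho R^2}{\varepsilon}\,\frac{d\varepsilon}{\varepsilon}\le C\rho R^2.\tag{4}
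$$
Conversely, every nondecreasing profile with this integrability at zero is a lower bound for $|V_\varepsilon|$, for some weakly convex function on a disc.

Section 2 collects elementary facts and discusses earlier Sard-type theorems. Section 3 proves (4), by applying the isoperimetric inequality at every scale, and obtains the converse from a stretched Hilbert curve. Section 4 determines the worst-case iteration count of the descent pattern in [AAS24], under (3) and for bounded iterates. Under the same two assumptions, Section 5 determines the worst-case effect of persistent errors on the difference-of-convex (D.C.) scheme discussed in that work.

## 2. Initial properties and relations

Below, $C$ and $c$ are positive absolute constants that may change from line to line. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

### 2.1. Examples

Condition (3) holds for every $\rho$-w.c. function when $N\le2$. For arbitrary $N$ and a suitable $\rho$, it holds for $h(x)=f(x)+\psi(Ax)$, where $f$ is proper, lsc and convex, $A\in\mathbb R^{2\times N}$, and $\psi:\mathbb R^2\to\mathbb R$ is weakly convex. Here $P$ projects onto the row space of $A$. This covers, for instance, the minimization over a closed convex set of a quadratic with at most two negative eigenvalues.

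For a first computation of (2), take $N=1$ and $h(x)=\sqrt{2\rho\varepsilon}\,x$. Every point is $\varepsilon$-critical, so $|V_\varepsilon|=2R\sqrt{2\rho\varepsilon}$.

### 2.2. The criticality gap

Define
$$
\gamma(x)=\sup_{y\in\operatorname{dom}h}\Big\{h(x)-h(y)-\tfrac\rho2\|y-x\|^2\Big\}.\tag{5}
$$

**Proposition 2.1** (Gap and function values)**.** *The following statements hold.*

(i) *The function $\gamma$ is nonnegative and lsc, and $x$ is $\varepsilon$-critical if and only if $\gamma(x)\le\varepsilon$.*

(ii) *If $d\in\partial^\rho_\varepsilon h(x)$, $t>0$ and $\rho'\ge\rho+\frac1{2t}$, then $0\in\partial^{\rho'}_{\varepsilon+t\|d\|^2}h(x)$.*

(iii) *Under (3), if $x,y\in B_R\cap\operatorname{dom}h$ and $\gamma(x)\le\rho R^2$, then*
$$
h(x)-h(y)\le\tfrac\rho2\|P(x-y)\|^2+3R\sqrt{\rho\,\gamma(x)}.
$$

*Proof.* Item (i) follows from (1) and (5). Item (ii) follows from $\langle d,y-x\rangle\ge-t\|d\|^2-\frac1{4t}\|y-x\|^2$.

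For (iii), the function $G=h+\frac\rho2\|P(\cdot-x)\|^2$ is convex, majorizes $h$, and agrees with it at $x$. Hence, for $\theta\in(0,1]$,
$$
\theta\big(G(y)-h(x)\big)\ge h\big(x+\theta(y-x)\big)-h(x)\ge-\gamma(x)-2\rho R^2\theta^2.
$$
Divide by $\theta$ and take $\theta^2=\gamma(x)/(\rho R^2)$, or let $\theta\downarrow0$ if $\gamma(x)=0$. □

Our lower bounds use the standard interpolation of convex data by a supremum of affine functions, shifted by a quadratic.

**Lemma 2.2** (Interpolation)**.** *Let $\{(z_i,v_i,g_i)\}$ be a nonempty bounded family in $B_R\times\mathbb R\times\mathbb R^N$ such that*
$$
v_j\ge v_i+\langle g_i,z_j-z_i\rangle-\tfrac\rho2\|z_j-z_i\|^2\quad\text{for all }i,j.
$$
*Set $h(x)=\sup_i\{v_i+\langle g_i,x-z_i\rangle-\frac\rho2\|x-z_i\|^2\}$ on $B_R$, and $h=+\infty$ elsewhere. Then $h$ is lsc, $\rho$-w.c. and continuous on $B_R$. Moreover, $h(z_i)=v_i$ and $g_i\in\partial^\rho_0h(z_i)$.*

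*Proof.* On $B_R$, the function $h+\frac\rho2\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients. The hypothesis says that the $j$th of them attains the supremum at $z_j$. □

### 2.3. Relation with Sard-type theorems

Any two $\varepsilon$-critical points satisfy $|h(x)-h(y)|\le\varepsilon+\frac\rho2\|x-y\|^2$. Covering $B_R$ by sets of diameter $\sqrt{\varepsilon/\rho}$ therefore gives, for $\varepsilon\le\rho R^2$ and a constant $C_N$ depending on $N$,
$$
M(\varepsilon)\le C_N\,\varepsilon\,(\rho R^2/\varepsilon)^{N/2}.
$$
This is the covering argument behind Yomdin's quantitative Sard theorem [Yom83], at second-order regularity. It is sharp for $N=1$ by § 2.1, and gives no decay for $N=2$.

In the plane, the exact critical values are known to form a null set. This was shown for $C^{1,1}$ functions by Bates [Bat93], for D.C. functions by Pavlica and Zajíček [PZ06], and for functions whose Hessian is a measure by Bourgain, Korobkov and Kristensen [BKK13]. Closest to (1) is [AFG17, Theorem 1.7], which treats proximal critical points of lsc functions. These statements are qualitative. Estimate (4) supplies the optimal quantitative form for weakly convex functions.

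Rank two cannot be replaced by rank three in (3). Whitney [Whi35] constructed a $C^2$ function on $\mathbb R^3$ that is nonconstant on an arc of critical points. After multiplication by a cutoff it is weakly convex, and $V_0$ contains an interval.

## 3. Sard-type principles

### 3.1. The upper estimate

We isolate the geometry in a statement about triples, each made of a planar position, a value and a resolution. The proof uses the isoperimetric inequality in its Sobolev form [FF60]: every compactly supported Lipschitz function $u$ on $\mathbb R^2$ satisfies
$$
2\sqrt\pi\,\|u\|_{L^2}\le\|\nabla u\|_{L^1}.\tag{6}
$$

**Lemma 3.1** (Planar inequality)**.** *Let $Z$ be a compact set of triples $(p,v,r)\in\mathbb R^2\times\mathbb R\times[0,1]$ with $\|p\|\le1$, any two of which satisfy*
$$
|v-v'|\le\|p-p'\|^2+r^2+r'^2.\tag{7}
$$
*For integers $k\ge0$, let*
$$
E_k=\{w\in\mathbb R:\ |w-v|\le4^{-k}\text{ for some }(p,v,r)\in Z\text{ with }r\le2^{-k}\}.
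$$
*Then $\sum_{k\ge0}(k+1)|E_k|\le C$.*

*Proof.* We may assume that $Z\neq\emptyset$. The sets $E_k$ are compact and decreasing, and $|E_k|\le8$ by (7).

*Step 1: an envelope.* For $z=(p,v,r)\in Z$ and $y\in\mathbb R^2$, put
$$
\delta_z(y)=\sqrt{\|y-p\|^2+r^2},\qquad \delta(y)=\min_{z\in Z}\delta_z(y),\qquad f(y)=\min_{z\in Z}\{v+3\delta_z(y)^2\}.
$$
The function $\delta$ is $1$-Lipschitz, $\delta(y)\ge\|y\|-1$, and $f$ is locally Lipschitz.

Let $z'=(p',v',r')$ attain $f(y)$. By (7), $|v-v'|\le2\delta_z(y)^2+2\delta_{z'}(y)^2$ for every $z\in Z$, so
$$
v+3\delta_z(y)^2\ge f(y)\ge v-2\delta_z(y)^2+\delta_{z'}(y)^2.
$$
In particular $\delta_{z'}(y)\le\sqrt5\,\delta(y)$. Where $f$ is differentiable, its gradient is $6(y-p')$. We conclude that
$$
|f(y)-v|\le3\delta_z(y)^2\ \text{ for all }y\text{ and }z,\qquad\|\nabla f\|\le14\,\delta\ \text{ a.e.}\tag{8}
$$

For $k\ge0$, let $b_k=2^k\delta$ on $\{\delta\le2^{-k}\}$ and $b_k=0$ elsewhere. These functions vanish outside the disc of radius $2$. Summing a geometric series gives
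$$
\sum_kb_k\le2,\qquad\sum_k\int_{\mathbb R^2}b_k\le8\pi.\tag{9}
$$

*Step 2: windows.* Fix an integer $K\ge4$, and suppose that $\ell:=|E_{2K}|\ge4^{-K}$. The function $\phi(w)=|E_{2K}\cap(-\infty,w]|$ is $1$-Lipschitz and maps $E_{2K}$ onto $[0,\ell]$. Hence $F=\phi\circ f$ also satisfies $\|\nabla F\|\le14\delta$ a.e. For $w\in[0,\ell]$ and $K\le k\le2K-2$, define
$$
\Omega_k(w)=\{y:\ |F(y)-w|\le4^{-k},\ \delta(y)\le2^{-k}\},\qquad\alpha_k=4^k\inf_{w\in[0,\ell]}|\Omega_k(w)|.
$$

Given such $w$ and $k$, write $w=\phi(w')$ with $w'\in E_{2K}$. There is $z=(p,v,r)\in Z$ with $r^2\le4^{-k}/16$ and $|w'-v|\le4^{-k}/16$. If $\|y-p\|\le2^{-k-1}$, then $\delta_z(y)^2\le\frac5{16}4^{-k}$, and (8) shows that $y\in\Omega_k(w)$. Thus
$$
\alpha_k\ge\pi/4.\tag{10}
$$

*Step 3: isoperimetry at one scale.* Let $K+1\le j\le2K-2$ and $w\in[0,\ell]$. The function
$$
u=\Big(4^{1-j}-\max\{|F-w|,\delta^2\}\Big)_+
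$$
is supported in $\Omega_{j-1}(w)$ and is at least $3\cdot4^{-j}$ on $\Omega_j(w)$. Almost everywhere on $\Omega_{j-1}(w)$ we have $\|\nabla u\|\le14\delta=28\cdot2^{-j}b_{j-1}$. Since $6\sqrt\pi/28>1/3$, inequality (6) yields
$$
4^{-j}\sqrt{\alpha_j}\le3\int_{\Omega_{j-1}(w)}b_{j-1}.\tag{11}
$$
We shall integrate (11) in $w$. Note that a given point $y$ lies in $\Omega_{j-1}(w)$ only for $w$ in an interval of length $8\cdot4^{-j}$.

*Step 4: accumulation over scales.* Let $K\le k\le2K-4$ and $w_0\in[0,\ell]$. The set
$$
I=\{w\in[0,\ell]:|w-w_0|\le4^{-k}/2\}
$$
has length at least $4^{-k}/2$. For $w\in I$ and $k+2\le j\le2K-2$, we have $\Omega_{j-1}(w)\subset\Omega_k(w_0)$. Integrating (11) over $I$ gives
$$
4^{-k}\sqrt{\alpha_j}\le48\int_{\Omega_k(w_0)}b_{j-1}.
$$
Sum over $j$, use the first inequality in (9), and take the infimum over $w_0$:
$$
\alpha_k\ge\frac1{96}\sum_{j=k+2}^{2K-2}\sqrt{\alpha_j}.\tag{12}
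$$

With $\kappa=1/864$, it follows that
$$
\sqrt{\alpha_{2K-1-i}}\ge\kappa\,i\qquad\text{for }1\le i\le K-1.\tag{13}
$$
Indeed, (10) covers $i=1,2$. For $i\ge3$, induction and (12) give
$$
\alpha_{2K-1-i}\ge\frac\kappa{96}\,\frac{(i-1)(i-2)}2\ge\frac{\kappa\,i^2}{864}=\kappa^2i^2.
$$

*Step 5: summation.* Integrating (11) over all of $[0,\ell]$ gives $\ell\sqrt{\alpha_j}\le24\int b_{j-1}$. Sum over $K+1\le j\le2K-2$ and apply (13) to obtain
$$
K^2|E_{2K}|\le C\sum_{k=K}^{2K-1}\int b_k+K^24^{-K}.
$$
The last term makes this inequality valid also when $|E_{2K}|<4^{-K}$. By (9), the right-hand sides for $K=4,8,16,\dots$ have sum at most $C$. Finally, $\sum_{k=2K}^{4K-1}(k+1)|E_k|\le8K^2|E_{2K}|$, and the terms with $k<8$ are bounded. □

**Theorem 3.2** (Measure of the approximate critical values)**.** *Suppose that $h$ satisfies (3). Then (4) holds for every $R>0$. In particular,*
$$
M(\varepsilon)\le\frac{C\rho R^2}{\log^2(\rho R^2/\varepsilon)}\qquad\text{for }0<\varepsilon<\rho R^2.\tag{14}
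$$

*Proof.* To each $x\in B_R$ with $\gamma(x)\le\rho R^2$, associate the triple
$$
p=\frac{Px}R,\qquad v=\frac{h(x)}{3\rho R^2},\qquad r=\Big(\frac{\gamma(x)}{\rho R^2}\Big)^{1/4},
$$
identifying the range of $P$ with a subspace of $\mathbb R^2$. By Proposition 2.1(iii), these triples satisfy (7). They therefore form a bounded set, and Lemma 3.1 applies to its closure.

If $\varepsilon\le16^{-k}\rho R^2$, then $V_\varepsilon+[-\varepsilon,\varepsilon]\subset3\rho R^2E_k$. Splitting the integral in (4) at the points $16^{-k}\rho R^2$ bounds it by
$$
3\rho R^2(\log16)^2\sum_{k\ge0}(k+1)|E_k|.
$$
This proves (4). Since $M$ is nondecreasing, the integral is at least $\frac12M(\varepsilon)\log^2(\rho R^2/\varepsilon)$, which gives (14). □

### 3.2. A stretched Hilbert curve

Opening gaps between nested squares is a classical way to make a function vary along a critical arc; see [Whi35] and [BS61]. We need a finite version with control of the total size. Fix an integer $K\ge2$ and set
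$$
S=K2^{K-1},\qquad L=\tfrac32(4^K-2^K),
$$
so that $4^K<L<2\cdot4^K$.

**Lemma 3.3** (Long curves with separated strands)**.** *There is an absolute constant $C_0\ge1$ for which the following statements hold.*

(i) *There are points $p_0=(0,0),p_1,\dots,p_L=(S,0)$ in $[0,S]^2\cap\mathbb Z^2$ such that $\|p_{i+1}-p_i\|=1$ and $|i-j|\le8\|p_i-p_j\|^2$.*

(ii) *There is a unit-speed curve $\Gamma:[0,T]\to[0,S]^2$, with $T\ge4^K/2$ and $2$-Lipschitz derivative, such that*
$$
\min\{|s-s'|,|s-s'|^2\}\le C_0\|\Gamma(s)-\Gamma(s')\|^2\quad\text{for all }s,s'.
$$

*Proof.* (i) Hilbert's ordering of $\{0,\dots,2^K-1\}^2$ runs from $(0,0)$ to $(2^K-1,0)$ by unit steps. It visits the points of each dyadic $2^k\times2^k$ block consecutively.

Apply to both coordinates the map $\chi$ defined as follows: $\chi(0)=0$, and $\chi(l)-\chi(l-1)$ is the largest power of $2$ dividing $l$. Then $\chi(2^K-1)=S$. Joining consecutive images gives a simple polygonal path. Its length $L_k$ inside a block of level $k$ satisfies $L_0=0$ and $L_k=4L_{k-1}+3\cdot2^{k-1}$. Thus $L_k=\frac32(4^k-2^k)$. Let $p_0,\dots,p_L$ be the lattice points along the path.

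For $i\ne j$, choose $k\ge1$ with $2^{k-1}\le\|p_i-p_j\|_\infty<2^k$. It suffices to show that $|i-j|\le2\cdot4^k$. This is clear if $k\ge K$, so suppose that $k<K$.

The stretched blocks of level $k$ span an array of squares, whose rows and columns are separated by strips of width at least $2^k$. The path consists of one arc in each square, together with open straight links between adjacent squares. Attach a point of the path to the square containing it, or to both ends of the link containing it. The squares attached to a point form the product of a set of columns and a set of rows.

The column sets of $p_i$ and $p_j$ intersect, since otherwise a whole strip would separate their abscissas. The same holds for rows. Hence both points are attached to a common square.

If they lie on the same link, then $|i-j|<2^k$. Otherwise, observe that the links of that square leave it through different sides. If one of the two points lies on a link, the line through the corresponding side separates it from the other point. Its distance to the square is then less than $2^k$. Therefore $|i-j|\le L_k+2\cdot2^k\le2\cdot4^k$.

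(ii) For $1\le i<L$, join the midpoints of $[p_{i-1},p_i]$ and $[p_i,p_{i+1}]$ by an arc $A_i$. Use a segment if the two edges are collinear, and the tangent quarter circle of radius $1/2$ otherwise. The concatenation $\Gamma$, parametrized by arc length, has $2$-Lipschitz derivative and length $T\ge\frac\pi4(L-1)\ge4^K/2$.

Let $\Gamma(s)\in A_i$ and $\Gamma(s')\in A_j$ be at distance $q$. If $|i-j|\le1$, both points lie on one of finitely many simple regular $C^1$ arcs, up to translation. Hence $q\ge c|s-s'|$.

If $|i-j|\ge2$, the two arcs are disjoint. Indeed, $A_i$ lies in the unit square centered at $p_i$ and meets its boundary only at the two midpoints. Arcs within distance $1$ of each other have finitely many relative positions, so $q\ge c$. By (i),
$$
|s-s'|\le|i-j|+1\le8(q+1)^2+1\le Cq^2.\qquad\square
$$

For $Q\ge64$, let $K(Q)\ge2$ be the largest integer $K$ with $K2^K\le\sqrt Q$. By maximality, and because $K+1\le\frac34\log_2Q$, this choice satisfies
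$$
[-S,S]^2\subset B_{\sqrt Q},\qquad4^{K}\ge\frac Q{5\log^2Q}.\tag{15}
$$

### 3.3. Exactness of the estimate

**Theorem 3.4** (Attainable profiles)**.** *Let $N=2$ and $\rho>0$.*

(i) *Given $R,\varepsilon>0$ with $Q=\rho R^2/\varepsilon\ge64$, there is a $\rho$-w.c. function for which $V_\varepsilon$ contains an interval of length $\rho R^2/(320\log^2Q)$.*

(ii) *Let $\omega:(0,1]\to[0,\infty)$ be nondecreasing. There exist $R>0$ and a $\rho$-w.c. function with $|V_\varepsilon|\ge\omega(\varepsilon)$ for all $\varepsilon\in(0,1]$ if and only if*
$$
\int_0^1\omega(\varepsilon)\log\frac1\varepsilon\,\frac{d\varepsilon}\varepsilon<\infty.
$$

*Proof.* Consider a bounded family of pairs $(z,v)\in B_R\times\mathbb R$ such that
$$
|v-v'|\le\tfrac\rho8\|z-z'\|^2.\tag{16}
$$
Let $h$ be given by Lemma 2.2, with zero slopes and with $\rho/2$ in place of $\rho$. It is also $\rho$-w.c. For any pair $(z,v)$ in the family and $x,y\in B_R$, the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and (16) give
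$$
h(x)\le v+\tfrac\rho4\|x-z\|^2,\qquad h(y)\ge v-\tfrac\rho2\|y-x\|^2-\tfrac\rho2\|x-z\|^2.
$$
Hence $\gamma(x)\le\rho\|x-z\|^2$.

Call an *$(\varepsilon,K)$-chain* a family of pairs $(a+\lambda p_i,\ \varepsilon i/64)$, $0\le i\le L$, where $a\in\mathbb R^2$ and $\lambda=\sqrt{\varepsilon/\rho}$. A chain satisfies (16), by Lemma 3.3(i). If our family contains such a chain, every point of the corresponding polygonal path is $\varepsilon$-critical. The intermediate value theorem then yields
$$
[0,\varepsilon4^K/64]\subset V_\varepsilon.\tag{17}
$$
Item (i) follows from (15) and (17), using a single chain with $a=0$ and $K=K(Q)$.

In (ii), necessity follows from Theorem 3.2. For sufficiency, put $\eta_j=4^{1-2^j}$ for $j\ge0$, and $\omega_j=\omega(\eta_{j-1})$ for $j\ge1$. For $j\geq2$, the part of the integral over $[\eta_{j-1},\eta_{j-2}]$ is at least $c4^j\omega_j$. Hence $\sum_j4^j\omega_j<\infty$.

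Let $K_j\ge2$ be the least integer with $\eta_j4^{K_j}\ge64\omega_j$. Then $\eta_j4^{K_j}\le256\omega_j+16\eta_j$. It follows that $K_j\le2^j+O(1)$ and
$$
\sum_jK_j^2\,\eta_j4^{K_j}<\infty.
$$
With $\lambda_j=\sqrt{\eta_j/\rho}$, an $(\eta_j,K_j)$-chain occupies a square of side $\lambda_jK_j2^{K_j-1}$. Enlarge that square by a margin $\lambda_j2^{K_j}$ on every side. The enlarged squares have finite total area, so they can be placed with disjoint interiors in some ball $B_R$. To do so, round their sides up to powers of $2$ and insert them in a large dyadic square in order of decreasing size.

The values in the $j$th chain lie between $0$ and $\frac\rho8(\lambda_j2^{K_j})^2$. Because of the margins, the union of all the chains satisfies (16). For the resulting function and $\varepsilon\in[\eta_j,\eta_{j-1}]$, inclusion (17) gives
$$
V_\varepsilon\supset V_{\eta_j}\supset[0,\omega_j]\supset[0,\omega(\varepsilon)].\qquad\square
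$$

## 4. Iteration counts for ε-descent patterns

Given $m\in(0,1)$ and $0<t_{\rm low}\le t^{\rm up}$, the pattern in [AAS24, Section 4] requires
$$
x_{n+1}=x_n-t_nd_n,\qquad d_n\in\partial^\rho_{\varepsilon_n}h(x_n),\qquad t_n\in[t_{\rm low},t^{\rm up}],\tag{18}
$$
$$
h(x_{n+1})+\tfrac\rho2\|x_{n+1}-x_n\|^2\le h(x_n)-m\Delta_n,\qquad\Delta_n:=t_n\|d_n\|^2+\varepsilon_n.\tag{19}
$$
The natural stopping test is $\Delta_n\le\tau$. When $h$ is bounded below, telescoping (19) gives $\sum_n\Delta_n<\infty$, so the test fails at most $O(1/\tau)$ times.

For steepest descent, where $\tau$ corresponds to the squared gradient tolerance, this order is essentially attained on the line by unbounded iterates [CGT10]. Faster rates for the pattern and for related schemes are available under an error bound with separated critical values [AAS24], or under a Kurdyka–Łojasiewicz inequality [XLP26]. Under (3), boundedness of the iterates is enough to gain two logarithms.

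### 4.1. Improved summability

**Theorem 4.1** (Iteration count)**.** *Suppose that $h$ satisfies (3) and that $\{x_n\}\subset B_R$ satisfies (18)–(19). Put $\rho'=\rho+1/(2t_{\rm low})$. Then*
$$
\sum_{n:\ \Delta_n>0}\Delta_n\log_+^2\frac{\rho'R^2}{\Delta_n}\le\frac{C\rho'R^2}m.\tag{20}
$$
*Moreover, for every $\tau>0$ such that $Q=\rho'R^2/\tau>1$,*
$$
\#\{n:\Delta_n>\tau\}\le\frac Cm\,\frac Q{\log^2Q}+\frac{h(x_0)-\min_{B_R}h}{m\rho'R^2}\,\sqrt Q.\tag{21}
$$

*Proof.* Condition (3) remains true with $\rho'$ in place of $\rho$. Let $M'$ be the function in (2) for this parameter. By Proposition 2.1(ii), $0\in\partial^{\rho'}_{\Delta_n}h(x_n)$. By (19), the intervals $(h(x_n)-m\Delta_n,\,h(x_n)]$ are pairwise disjoint. Consequently,
$$
m\sum_{n:\ \Delta_n\le\varepsilon}\Delta_n\le M'(\varepsilon)\qquad\text{for all }\varepsilon>0.
$$
Multiply by $\varepsilon^{-1}\log(\rho'R^2/\varepsilon)$ and integrate over $(0,\rho'R^2)$. Theorem 3.2 gives (20).

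Each index with $\tau<\Delta_n\le\tau\sqrt Q$ contributes at least $\frac\tau4\log^2Q$ to (20). Each index with $\Delta_n>\tau\sqrt Q$ decreases $h$ by at least $m\tau\sqrt Q$. Adding the two counts proves (21). □

### 4.2. A matching example

Consider the exact proximal method
$$
x_{n+1}=\operatorname*{argmin}_x\Big\{h(x)+\tfrac\mu2\|x-x_n\|^2\Big\},\qquad\mu=\rho+1/t.\tag{22}
$$
As noted in [AAS24, Section 4], it satisfies (18)–(19) for every $m\le1$, with $t_n=t$ and
$$
\Delta_n=h(x_n)-h(x_{n+1})-\tfrac\rho2\|x_{n+1}-x_n\|^2.
$$

**Proposition 4.2** (Worst case of the proximal method)**.** *Let $\rho,t,R,\tau>0$ and $Q=(\rho+\frac1{2t})R^2/\tau$. There are constants $c_0,Q_0>0$, depending only on $\rho t$, with the following property. If $Q\ge Q_0$, there exist a $\rho$-w.c. function $h$ with domain $B_R\subset\mathbb R^2$ and a point $x_0$ with $h(x_0)-\min h\le4\rho R^2$, such that (22) gives*
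$$
\Delta_n>\tau\qquad\text{for all }n<c_0\,Q/\log^2Q.
$$

*Proof.* Put $\theta=\rho/(4C_0\mu)\le1$ and define $\lambda>0$ by $\mu\lambda^2\theta^2=2\tau$. The ratio of $Q'=R^2/\lambda^2$ to $Q$ depends only on $\rho t$, so we may assume that $Q'\ge64$.

Take $\Gamma$ from Lemma 3.3 with $K=K(Q')$. For $0\le n\le n_1:=\lfloor T/\theta\rfloor$, set
$$
x_n=\lambda\Gamma(n\theta),\qquad v_n=-n\mu\lambda^2\theta^2,\qquad g_n=-\mu\lambda\theta\,e_n,
$$
where $e_0=\Gamma'(0)$ and $e_n=\big(\Gamma(n\theta)-\Gamma((n-1)\theta)\big)/\theta$ for $n\ge1$. By (15), $x_n\in B_R$. Also, $\|e_n\|\le1$ and $\|e_n-\Gamma'(n\theta)\|\le\theta$.

For $j\ne n$, write $\sigma=(j-n)\theta$ and $\xi=\Gamma(j\theta)-\Gamma(n\theta)$. We have $|\sigma|\ge\theta$, $\|\xi\|\le|\sigma|$ and $\|\xi-\sigma\Gamma'(n\theta)\|\le\sigma^2$. Therefore
$$
|\sigma-\langle e_n,\xi\rangle|\le2\min\{|\sigma|,\sigma^2\}\le2C_0\|\xi\|^2.
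$$
By the choice of $\theta$,
$$
v_j-v_n-\langle g_n,x_j-x_n\rangle=-\mu\lambda^2\theta\big(\sigma-\langle e_n,\xi\rangle\big)\ge-\tfrac\rho2\|x_j-x_n\|^2.
$$

Lemma 2.2 now provides $h$. Since $\mu(x_n-x_{n+1})=g_{n+1}\in\partial^\rho_0h(x_{n+1})$, the points $x_0,\dots,x_{n_1}$ are iterates of (22). For $n<n_1$,
$$
\Delta_n\ge(\mu-\rho/2)\lambda^2\theta^2>\tau,
$$
and $n_1\ge4^K/2\ge Q'/(10\log^2Q')$. Finally, $\|g_0\|\le\rho\lambda\le\rho R$, so the subgradient inequality at $x_0$ gives $h(x_0)-\min h\le4\rho R^2$. □

The function in Proposition 4.2 depends on the tolerance. The result concerns the pattern (18)–(19) and is not an oracle lower bound. For smooth planar problems, methods of a different kind are much faster [BM20].

## 5. Persistent errors in the D.C. approach

Following [AO20], Section 5.1 of [AAS24] linearizes the concave part of $h=(h+\frac\rho2\|\cdot\|^2)-\frac\rho2\|\cdot\|^2$ and solves the resulting convex problem inexactly. With any convex constraint included in $h$, and $x_0\in\operatorname{dom}h$, the iteration is
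$$
\rho(x_n-x_{n+1})\in\partial^\rho_{\varepsilon_n}h(x_{n+1}).\tag{23}
$$
Writing $H_z=h+\frac\rho2\|\cdot-z\|^2$, this is equivalent to $H_{x_n}(x_{n+1})\le\inf H_{x_n}+\varepsilon_n$. No descent test is imposed, so small errors can accumulate into a substantial rise of the objective.

For subgradient methods on semialgebraic functions, persistent errors cause a loss of accuracy bounded by a power of the error [Bol+24]. For (23) under (3), the worst-case loss is logarithmic. The level-crossing argument below is the usual way of exploiting a Sard property; compare [Ben99, Proposition 6.4]. The rate comes from Theorem 3.2.

### 5.1. Accuracy of the cluster points

**Theorem 5.1** (Bounded subproblem errors)**.** *Suppose that $h$ satisfies (3), and that $\{x_n\}\subset B_R$ satisfies (23) with $\varepsilon_n\le\varepsilon$, where $0<\varepsilon<\rho R^2$. Then $h(x_{n'})\le h(x_n)+M(\varepsilon)$ whenever $n<n'$. Moreover, every cluster point $\bar x$ satisfies*
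$$
0\in\partial^\rho_{\bar\varepsilon}h(\bar x),\qquad\bar\varepsilon=\frac{C\rho R^2}{\log^2(\rho R^2/\varepsilon)}.
$$

*Proof.* Since $\inf H_{x_k}=h(x_k)-\gamma(x_k)$, we have
$$
h(x_{k+1})\le h(x_k)-\gamma(x_k)+\varepsilon.\tag{24}
$$
Let $n<n'$ and $h(x_n)\le v<h(x_{n'})$. There is an index $k$ with $h(x_k)\le v<h(x_{k+1})$. By (24), $x_k$ is $\varepsilon$-critical and $v\le h(x_k)+\varepsilon$. Thus $[h(x_n),h(x_{n'}))\subset V_\varepsilon+[0,\varepsilon]$, which proves the first assertion.

Since $h$ is bounded below on $B_R$, it follows that $\{h(x_n)\}$ is bounded and that
$$
\limsup_nh(x_n)-\liminf_nh(x_n)\le M(\varepsilon).
$$
Using (24) again, $\limsup_n\gamma(x_n)\le M(\varepsilon)+\varepsilon$. We conclude by the lower semicontinuity of $\gamma$, estimate (14), and the inequality $\varepsilon\le\rho R^2/\log^2(\rho R^2/\varepsilon)$. □

If in addition $\varepsilon_n\to0$, the theorem can be applied to the tails of the sequence. The values $h(x_n)$ then converge and every cluster point is critical, whether or not the errors are summable.

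### 5.2. A periodic orbit attaining the bound

The next example climbs slowly along the curve of Lemma 3.3, then returns to its starting point in two exact steps.

**Proposition 5.2** (Worst case of the D.C. scheme)**.** *Let $\rho,R,\varepsilon>0$ satisfy $Q=\rho R^2/\varepsilon\ge64$. There exist a $\rho$-w.c. function with domain $B_R\subset\mathbb R^2$ and a periodic sequence satisfying (23) with $\varepsilon_n=\varepsilon$, one of whose points $\bar x$ has*
$$
\gamma(\bar x)\ge\frac{\rho R^2}{160\log^2Q}.
$$

*Proof.* Take $K=K(Q)$ and put $D=\sqrt{L/8}\le S$. Extend the path of Lemma 3.3(i) by two tails, each subdivided into steps of length at most $1$. The initial tail runs vertically from $(0,-D)$ to $p_0$. The final tail runs from $p_L$ to $(S,-D)$, and then to $(D,-D)$.

Label each $p_i$ with $w=i$, the initial tail with $w=0$, and the final tail with $w=L$. Any two nodes $p,p'$, with labels $w,w'$, satisfy
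$$
|w-w'|\le8\|p-p'\|^2.\tag{25}
$$
Indeed, a node on a vertical part of a tail is at least as far from each $p_i$ as the adjacent endpoint $p_0$ or $p_L$. Nodes on different tails are at distance at least $D$. So are any $p_i$ and any node on the horizontal part. Together with Lemma 3.3(i), this covers all cases.

Let $\lambda=\sqrt{\varepsilon/\rho}$. By (15) and (25), Lemma 2.2 applies to the points $z=\lambda p$, with values $v=\varepsilon w/16$ and zero slopes. Each such $z$ minimizes $H_z$. If $z^+$ is the next node, then
$$
H_z(z^+)-\min H_z\le\frac\varepsilon{16}+\frac\varepsilon2\le\varepsilon.
$$
Hence (23) can follow the whole path, from $a=\lambda(0,-D)$ to $b=\lambda(D,-D)$.

Put $A=\varepsilon L/16$. Then $h(a)=0$ and $h(b)=A=\frac\rho2\|a-b\|^2$, so both $a$ and $b$ minimize the convex function $H_b$. Their midpoint $\bar x$ also minimizes it. Thus $b\to\bar x$ is an exact step, and $h(\bar x)=3A/4$.

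Next, $H_{\bar x}$ differs from $\frac12(H_a+H_b)$ by a constant, and $a$ minimizes both terms. Hence $\bar x\to a$ is an exact step, which closes the orbit. Finally,
$$
\gamma(\bar x)=h(\bar x)-H_{\bar x}(a)=\frac A2\ge\frac{\varepsilon4^K}{32},
$$
and (15) completes the proof. □

**Concluding remarks.** When the nonconvexity has rank at most two, weak convexity alone limits the set of values at which the certificate $0\in\partial^\rho_\varepsilon h(x)$ can hold in a ball. Theorems 3.2 and 3.4 identify exactly how slowly that set can shrink. For bounded iterates, the same squared logarithm governs the worst-case iteration count of $\varepsilon$-descent and the worst-case accuracy of the inexact D.C. scheme. We have not optimized the numerical constants. From rank three onward, any decay estimate for $M$ needs further hypotheses, as Whitney's example shows.
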